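# WHAT EXTRA FORWARD PASSES ARE WORTH: THE OPTIMAL TRADE-OFF BETWEEN FORWARD AND LOW-RANK BACKWARD PASSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hybrid fine-tuning methods supplement low-rank backpropagation with extra forward passes. Their analyses show convergence, but do not say whether the combination can outperform its ingredients. We answer this question for smooth convex losses of an $m\times n$ weight matrix. We determine, up to a polylogarithmic factor in $n$, the smallest error attainable with $F$ forward passes and $B$ backward passes of rank $r$, whenever $B\lesssim m$ and $F\lesssim(mn)^2$. The result covers every adapter rank, every level of minibatch noise, every unitarily invariant bound on the optimal update, and all adaptive randomized algorithms. A fixed ratio such as three forward passes to one backward pass does not improve the rate. At larger ratios, when the optimal update has low effective rank, the two budgets multiply. For a rank-one update, budgets that each give error $\Omega(B^{-2})$ alone give error $\tilde O(B^{-3})$ together. The optimal rate is attained by an accelerated method that draws a random sketch rank at every step.

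## 1 INTRODUCTION

Memory limits the fine-tuning of large language models, and the two standard remedies both restrict access to the gradient. LoRA (Hu et al., 2022) backpropagates to two thin factors, so it sees only products of the gradient with a few vectors. MeZO (Malladi et al., 2023) uses forward passes, so it sees only loss values.

Zhang et al. (2026) combine the two in LMAO. Each iteration makes one LoRA step and then spends two more forward passes on a full-rank update. They report gains over both components and prove convergence to a stationary point. Their step size, however, shrinks with the number of parameters, as it does for a purely zeroth-order method. The question behind the design therefore remains open: how much can extra forward passes add to low-rank backward passes?

We answer it for smooth convex losses. Let $m\ge n$, and suppose the optimal update lies in a ball of a unitarily invariant norm. For each rank $s$, let $\rho_s$ be the largest Frobenius norm of a matrix in that ball with exactly $s$ nonzero singular values, all equal. Let

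$$t_s=1+\frac{F}{ms}+B\min\Big\{1,\frac rs\Big\}.\tag{1}$$

Up to constants, $t_s-1$ is the number of rank-$s$ gradient sketches that the budget buys. For smoothness $L$ and noise variance $\nu^2$, we prove that the minimax error equals, up to logarithms,

$$\Phi=\max_{1\le s\le n}\left[\frac{L\rho_s^2}{t_s^2}+\min\Big\{L\rho_s^2,\ \frac{\nu\rho_s}{\sqrt{t_s}}\Big\}\right].\tag{2}$$

Each rank $s$ gives a lower bound through a problem supported on $s$ known columns. Our main contribution is an algorithm that meets all these bounds simultaneously. It knows nothing about the singular subspaces of the solution, and the gradients may have full rank.

Formula (2) shows when a hybrid wins. Forward passes can supply many sketches of small rank, while backward passes can supply a few of large rank. Acceleration toward a low-rank solution needs both. The error can then be inversely proportional to the product $FB$, which is polynomially better than either kind of pass achieves alone.

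## 2 RELATED WORK

**Hybrid Fine-Tuning.** Zhang et al. (2026) and Ma et al. (2026) analyze particular methods with first-order adapter updates and zeroth-order base updates. We study the best possible use of the same two kinds of pass. We know of no earlier characterization of their joint complexity.

**Low-Rank Gradient Methods.** PowerSGD (Vogels et al., 2019) compresses gradients by power iteration. Pan et al. (2025) and Li et al. (2026) construct unbiased estimators from low-rank projections. Allen-Zhu et al. (2017) and Garber (2025) use low-rank steps on nuclear-norm balls, under strong convexity or complementarity conditions. Allen et al. (2026) reduce the cost of gradient-free matrix optimization by assuming approximately low-rank gradients. We need none of these conditions.

**Zeroth-Order Complexity.** Gorbunov et al. (2022) accelerate zeroth-order methods with non-Euclidean mirror maps. In dimension $d$, Wu et al. (2026) prove a deterministic lower bound of order $d/\sqrt\varepsilon$ at moderate accuracy. Dorn et al. (2026) prove the randomized bound, which is an ingredient of our lower bounds. Their work also raises the question of jointly characterizing value and partial-gradient budgets.

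**Techniques.** We borrow randomized subspace iteration (Halko et al., 2011; Musco & Musco, 2015), linear coupling (Allen-Zhu & Orecchia, 2017), and randomized multilevel estimation (Giles, 2008; Rhee & Glynn, 2015). Zukerman et al. (2025) used the last of these to debias gradient compressors. The new step is to measure each rank level in its own norm, in which its second moment is paid for by the descent made at that level.

## 3 METHODOLOGY

### 3.1 Preliminaries

Let $W\in\mathbb R^{m\times n}$, with $m\ge n$, be the total change to the pretrained weights. The loss is $\mathcal L(W)=\mathbb E_\xi\,\mathcal L(W;\xi)$, where $\xi$ is a minibatch. Each pass may use a fresh independent minibatch or any earlier one.

**Forward pass.** The algorithm chooses $W$ and receives $\mathcal L(W;\xi)$.

**Backward pass of rank $r$.** The algorithm chooses $W$, $U\in\mathbb R^{m\times r}$ and $V\in\mathbb R^{n\times r}$. It receives $\mathcal L(W;\xi)$, $GV$ and $U^\top G$, where $G=\nabla\mathcal L(W;\xi)$.

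These products are the LoRA gradients for the adapter $UV^\top$ on the base $W-UV^\top$. Rank $r=n$ gives the full gradient. Since a backward pass includes its own forward evaluation, LMAO has $F=2B$.

Forward passes can also compute products with $G$. For a perturbation scale $h>0$,

$$\frac{\mathcal L(W+he_iv^\top;\xi)-\mathcal L(W-he_iv^\top;\xi)}{2h}\tag{3}$$

approximates $(Gv)_i$, and products with $G^\top$ are analogous.

### 3.2 Random-Rank Accelerated Optimization

Set $\ell=\lceil\log_2n\rceil+2$, $J=\lfloor\log_2n\rfloor$, and $s_j=2^j$ for $0\le j\le J$.

**Sketches.** For $0\le j<J$, draw a standard Gaussian $\Omega\in\mathbb R^{n\times(2s_j+1)}$. Let $P$ be the orthogonal projector onto the range of $(GG^\top)^\ell G\Omega$, and set $S_j(G)=PG$. Set also $S_J(G)=G$ and $S_{-1}(G)=0$.

Computing both $S_j$ and $S_{j-1}$ takes at most $4\ell+4\le6\ell$ products of $G$ or $G^\top$ with blocks of at most $3s_j$ vectors. We charge for this either

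$$36\,\ell\, m s_j\ \text{ forward passes}\qquad\text{or}\qquad24\,\ell\max\{1,s_j/r\}\ \text{ backward passes}.\tag{4}$$

Level $j$ is called *unaffordable*, *forward* or *backward* according to whether the first, second or third term of $t_{s_j}$ in (1) is largest. Ties are broken arbitrarily.

**Parameters.** Given $\theta\in(0,\infty]$, put

$$\Lambda=\sum_{j=0}^Jt_{s_j},\quad p_j=\frac{t_{s_j}}\Lambda,\quad\gamma_j=\min\Big\{1,\frac\theta{t_{s_j}}\Big\},\quad\lambda=10^4\ell^2,\quad T=\Big\lfloor\frac\Lambda\lambda\Big\rfloor.$$

**Mirror map.** Let $\|\cdot\|_\ell$ be the Schatten-$\ell$ norm. Define

$$\|D\|_{(j)}^2=\|D\|_F^2+s_j\|D\|_\ell^2,\qquad\Psi(W)=576\,\ell L\sum_{j=0}^J\frac{\|W\|_{(j)*}^2}{2p_j^2\gamma_j},$$

where $\|\cdot\|_{(j)*}$ is the dual norm of $\|\cdot\|_{(j)}$.

**Algorithm 1** (Random-Rank Accelerated Optimization)

*Input:* budgets $F,B$, rank $r$, smoothness $L$, parameter $\theta$.

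1. Draw levels $j_1,\dots,j_T$ independently from $p$. If one is unaffordable, or if their charges (4) exceed a budget, return $0$.
2. Set $Y_0=Z_0=0$. For $i=1,\dots,T$, with $j=j_i$:
   - Set $X_i=\big((i-1)Y_{i-1}+2Z_{i-1}\big)/(i+1)$ and draw a fresh minibatch $\xi_i$.
   - Compute the sketches $S_j,S_{j-1}$ of $\nabla\mathcal L(X_i;\xi_i)$, using the kind of pass assigned to level $j$.
   - Set $Y_i=X_i-(\gamma_j/L)S_j$ and $\hat G_i=(S_j-S_{j-1})/p_j$.
   - Set $Z_i=\arg\min_Z\big\{\Psi(Z)+\sum_{u\le i}\frac u2\langle\hat G_u,Z\rangle\big\}$.
3. Return $Y_T$.

## 4 THEORY

We consider the problem $\min_W\mathcal L(W)$ under the following assumptions. The letters $c,C$ denote positive absolute constants. All proofs are in the appendix.

**Assumption 4.1** (Convexity and smoothness). *The loss $\mathcal L$ is convex and attains its minimum $\mathcal L^*$ at some $W^*$. Each $\nabla\mathcal L(\cdot;\xi)$ is $L$-Lipschitz in the Frobenius norm.*

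**Assumption 4.2** (Bounded variance). *For all $W$, we have $\mathbb E\nabla\mathcal L(W;\xi)=\nabla\mathcal L(W)$ and $\mathbb E\|\nabla\mathcal L(W;\xi)-\nabla\mathcal L(W)\|_F^2\le\nu^2$.*

**Assumption 4.3** (Size of the update). *Some minimizer satisfies $\mathcal N(W^*)\le R$, where $\mathcal N$ is a unitarily invariant norm.*

Let $\phi_s$ be the $\mathcal N$-norm of a matrix with $s$ singular values equal to one and the rest zero. Then $\rho_s=R\sqrt s/\phi_s$.

**Definition 4.4** (Minimax error). *The quantity $\varepsilon^*(F,B,r)$ is the infimum of all $\varepsilon$ with the following property. Some adaptive randomized algorithm, using at most $F$ forward passes and $B$ backward passes of rank $r$, returns $\hat W$ with $\mathcal L(\hat W)-\mathcal L^*\le\varepsilon$ with probability at least $2/3$ on every instance satisfying Assumptions 4.1–4.3.*

Queries and outputs are unrestricted, and arithmetic is exact.

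**Part of the Sketches.** We begin with a version of the standard guarantees for subspace iteration.

**Lemma 4.5** (Sketch quality). *For fixed $G$ and $j<J$, with $s=s_j$,*

$$\mathbb E\|G-S_j(G)\|_{\rm op}^2\le2\sigma_{s+1}(G)^2,\qquad\mathbb E\|S_j(G)\|_F^2\ge\tfrac12\sum_{i\le s}\sigma_i(G)^2.$$

Consecutive sketches nearly agree on the large singular directions, so their difference has small operator norm. This gives the estimate on which the method rests.

**Lemma 4.6** (Unbiasedness and second moment). *Let $D_j=S_j(G)-S_{j-1}(G)$. Then $\sum_{j=0}^J\mathbb ED_j=G$, and for every $j$,*

$$\mathbb E\|D_j\|_{(j)}^2\le288\,\mathbb E\|S_j(G)\|_F^2.$$

**Part of the Acceleration.** The right side above is proportional to the progress of a descent step.

**Lemma 4.7** (Descent lemma). *Let $S=PG$, where $G$ is any matrix and $P$ is any orthogonal projector. For $0\le\gamma\le1$,*

$$\mathcal L\big(X-\tfrac\gamma LS\big)\le\mathcal L(X)-\frac\gamma{4L}\|S\|_F^2+\frac\gamma L\|G-\nabla\mathcal L(X)\|_F^2.$$

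Measure the size of a matrix at rank scale $s$ by

$$K_s(W)=\min_{W=W'+W''}\Big\{\frac{\|W'\|_*}{\sqrt s}+\|W''\|_F\Big\}.$$

**Theorem 4.8** (Convergence). *Let Assumptions 4.1 and 4.2 hold, and take (3) in the limit $h\to0$. Algorithm 1 respects both budgets. With probability at least $0.88$, its error is at most*

$$C\inf_{W^\circ}\left\{L\|W^*-W^\circ\|_F^2+\ell^6L\max_{s\le n}K_s(W^\circ)^2\Big(\frac1{t_s^2}+\frac1{\theta t_s}\Big)\right\}+\frac{C\theta\nu^2}L.\tag{5}$$

*If $\nu=0$, one may take $\theta=\infty$ and omit both terms containing $\theta$.*

Thus, without noise, a single algorithm serves every norm $\mathcal N$ and every radius $R$. The limit $h\to0$ can be removed.

**Lemma 4.9** (Finite perturbations). *Fix the parameters of the problem class and of Algorithm 1, and let $\delta>0$. There is $h>0$ such that, on every instance in the class, using (3) changes the final loss by at most $\delta$ with probability at least $0.95$.*

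**Part of the Lower Bound.** We use the following result.

**Fact 4.10** (Dorn et al., 2026, Theorem 2.1, for quadratics). *Let $0<\varepsilon\le L'\rho^2/32$. Suppose an adaptive randomized algorithm using $N$ exact values finds an $\varepsilon$-minimizer, with probability at least $2/3$, of every $L'$-smooth convex quadratic on $\mathbb R^d$ having a minimizer of norm at most $\rho$. Then*

$$N\ge\frac d{4096}\min\big\{d,\sqrt{L'\rho^2/\varepsilon}\big\}.$$

Fix $s$ and put $d=ms$. Let $w_s(W)\in\mathbb R^d$ list the entries of the first $s$ columns of $W$. For a quadratic $Q$ as in Fact 4.10 and a Haar-distributed orthogonal $O\in\mathbb R^{d\times d}$, define the noiseless loss

$$f_{Q,O}(W)=Q(O^\top w_s(W)).$$

An algorithm *visits* a point if it makes a pass there or returns it.

**Lemma 4.11** (Transfer). *Let $t_s\le10^{-5}ms$. Suppose that, for every such $Q$, an algorithm with budgets $(F,B,r)$ visits an $\varepsilon$-minimizer of $f_{Q,O}$ with probability at least $1/2$ over $O$ and its own randomness. Then $\varepsilon\ge10^{-10}L'\rho^2/t_s^2$.*

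**Lemma 4.12** (Noise). *For every $s\le n$, we have $\varepsilon^*(F,B,r)\ge c\min\{L\rho_s^2,\nu\rho_s/\sqrt{t_s}\}$.*

**The Trade-off.** These parts combine into our main result.

**Theorem 4.13.** *For every unitarily invariant norm and all $F,B,r,\nu$,*

$$\varepsilon^*(F,B,r)\le C\ell^8\,\Phi.$$

*If $B+1\le c_0m$ and $F\le c_0(mn)^2$, where $c_0>0$ is an absolute constant, then also*

$$\varepsilon^*(F,B,r)\ge c\,\Phi.$$

The hard instance at scale $s$ has a solution of rank up to $s$. One might hope to avoid it by assuming that the optimal update has exactly low rank. Over a wide range, that assumption does not help.

**Theorem 4.14** (Exactly low-rank updates). *Let $\nu=0$. Replace Assumption 4.3 by the assumption that some minimizer has rank at most $k$ and Frobenius norm at most $R$. Then the minimax error is at least $cLR^2k/(st_s^2)$ in each of the following cases:*

1. *$s=k$ and $t_k\le10^{-5}mk$;*
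2. *$k\le s\le n$ and $t_s\log(F+B+2)\le c\sqrt{ks}$.*

## 5 CONSEQUENCES

Write $M=F/m$. The notation $\asymp$ means equality up to absolute constants.

### 5.1 Fixed Ratios

If $F\le mB$, removing all forward passes decreases each $t_s$ by at most a factor of two. It therefore increases $\Phi$ by at most a factor of four. Even $m$ extra forward passes per backward pass leave the minimax rate unchanged, up to logarithms. Any advantage of the three-to-one schedule must come from constants, logarithms, or structure beyond these classes.

### 5.2 Updates of Low Effective Rank

The norm $\mathcal N(W)=\max\{\|W\|_F,\|W\|_*/\sqrt k\}$ describes updates of effective rank $k$. Its ball of radius $R$ contains every matrix of rank at most $k$ and Frobenius norm at most $R$.

**Corollary 5.1.** *For this norm, if $B\ge1$, $k\le r$ and $M+rB\le n$, then*

$$\Phi\asymp LR^2\Big(\frac k{M+rB}+\frac k{B(M+kB)}\Big)+\min\Big\{LR^2,\frac{\nu R}{\sqrt{B+M/k}}\Big\}.$$

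For $\nu=0$ and $r\ge kB$, there are four regimes.

| Forward budget | $\Phi/(LR^2)$ | Role of forward passes |
|---|---|---|
| $M\le kB$ | $1/B^2$ | no gain |
| $kB\le M\le r$ | $k/(BM)$ | the budgets multiply |
| $r\le M\le rB$ | $k/(rB)$ | adapter rank is the bottleneck |
| $M\ge rB$ | $k/M$ | they suffice alone |

### 5.3 A Polynomial Advantage over Both Pure Strategies

**Corollary 5.2.** *Let $b$ be a large integer, $m=n=2b^3$ and $\nu=0$. Consider losses with a minimizer of rank at most one and Frobenius norm at most $R$.*

1. *With only $b$ backward passes, even of full rank, the minimax error is $\Omega(LR^2/b^2)$.*
2. *With only $mb^2$ forward passes, it is $\Omega(LR^2/b^2)$.*
3. *With $b$ backward passes of rank $b^2$ and $mb^2$ forward passes, it is $O(LR^2\log^8b/b^3)$.*

In the third case, all the forward passes together return fewer numbers than a single backward pass. Their value lies in being spread over many different points.

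This gain depends on spectral decay. For Schatten-$p$ norms with $p\ge2$, the radius $\rho_s$ is nondecreasing, so the maximum in (2) occurs at $s=n$. The rate then depends on the budgets only through the sum $F+mB\min\{r,n\}$.

### 5.4 Memory

Projecting onto the row and column spaces of the sketches cannot increase $\Psi$. All iterates therefore lie in these spaces, whose dimensions are at most $rB+M$ by (4). The state of Algorithm 1 can be stored in $O((m+n)(rB+M))$ numbers. In particular, when $rB+M<n$, the optimal rate is attained without any full-rank update.

## 6 CONCLUSION

We have determined the joint value of forward and low-rank backward passes for smooth convex fine-tuning, up to logarithms. The idea behind LMAO is sound: a hybrid can polynomially outperform every method that has only one of its two budgets. The gain requires spectral decay in the optimal update and many forward passes per backward pass.

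The results count passes rather than running time, and they concern one weight matrix and a loss that is convex in the merged weights. We have not optimized the logarithms or run experiments. Whether the same rates are attainable with the working memory of a single adapter remains open.

## APPENDIX

## A CONVERGENCE ANALYSIS

### A.1 Symbol Specification

Singular values are ordered as $\sigma_1\ge\dots\ge\sigma_n$. The operator and nuclear norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$. We have $J+1\le\ell$, $n\le2^\ell$ and $\sum_{i\le n}1/i\le\ell$.

A unitarily invariant norm is a symmetric, monotone, convex function of the singular values. Keeping the top $s$ singular values and averaging over their permutations gives the first of the following bounds, and monotonicity gives the second:

$$\frac{\phi_s}s\sum_{i\le s}\sigma_i(W)\le\mathcal N(W),\qquad\mathcal N(W)\le\phi_s\|W\|_{\rm op}\ \text{ if }\operatorname{rank}W\le s.\tag{6}$$

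Applying the first bound to a matrix with fewer than $s$ unit singular values shows that $\phi_s/s$ is nonincreasing. Together with (1), we obtain:

$$\sigma_i(W^*)\le\rho_i/\sqrt i;\qquad\sqrt s\,\rho_s\text{ and }st_s\text{ are nondecreasing};\qquad t_s\text{ is nonincreasing}.\tag{7}$$

### A.2 Proof of Lemma 4.5

Write $G=U\Sigma V^\top$ with $\Sigma$ and $V$ of size $n\times n$, and put $q=2\ell+1$. Split $V^\top\Omega$ into its first $s$ rows $\Omega_1$ and the remaining rows $\Omega_2$. Let $\Xi=\Omega_2\Omega_1^\dagger$ and $\beta=1+\|\Xi\|_{\rm op}^2$.

The inverse Wishart mean is $\mathbb E(\Omega_1\Omega_1^\top)^{-1}=I_s/s$. Hence $\mathbb E\|\Xi\|_F^2=n-s$ and $\mathbb E\beta\le n$. Jensen's inequality gives

$$\mathbb E\beta^{1/q}\le2,\qquad\mathbb E\beta^{-1/q}\ge\tfrac12.$$

The range of $P$ contains $U\Sigma^q(w,\Xi w)$ for every $w\in\mathbb R^s$.

*First bound.* Let $y$ be a unit vector orthogonal to this range, and put $z=U^\top y$. The top block of $\Sigma^qz$ equals $-\Xi^\top$ times its bottom block. Thus $\|\Sigma^qz\|^2\le\beta\sigma_{s+1}^{2q}$. Since $\|z\|\le1$, Hölder's inequality gives

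$$\|G^\top y\|^2=\|\Sigma z\|^2\le\|\Sigma^qz\|^{2/q}\le\beta^{1/q}\sigma_{s+1}^2.$$

Take the supremum over $y$ and then the expectation.

*Second bound.* Fix $i\le s$ with $\sigma_i>0$. Let $w\ne0$ be supported on the first $i$ coordinates, and put $z=(w,\Xi w)$ and $y=U\Sigma^qz$. Together with zero, these vectors $y$ form an $i$-dimensional subspace of the range of $P$.

Let $\mu_a=\|\Sigma^az\|^2$. Jensen's inequality gives $\mu_{q+1}/\mu_0\ge(\mu_q/\mu_0)^{(q+1)/q}$. Also $\mu_q\ge\sigma_i^{2q}\|w\|^2$ and $\mu_0\le\beta\|w\|^2$. Therefore

$$\frac{\|(PG)^\top y\|^2}{\|y\|^2}=\frac{\mu_{q+1}}{\mu_q}\ge\Big(\frac{\mu_q}{\mu_0}\Big)^{1/q}\ge\beta^{-1/q}\sigma_i^2.$$

By the Courant–Fischer theorem, $\sigma_i(PG)^2\ge\beta^{-1/q}\sigma_i^2$. Sum over $i$ and take expectations. □

### A.3 Proof of Lemma 4.6

The expectations telescope to $S_J(G)=G$.

Put $e_j=\sum_{i\le s_j}\sigma_i(G)^2$. For $j\ge1$, write $D_j=(G-S_{j-1})-(G-S_j)$. Lemma 4.5 and $G-S_J=0$ give

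$$\mathbb E\|D_j\|_{\rm op}^2\le8\sigma_{s_{j-1}+1}^2\le16e_j/s_j.$$

The final bound also holds for $j=0$, since $\|D_0\|_{\rm op}\le\sigma_1$.

Each $S_j$ has rank at most $3s_j$, so $D_j$ has rank at most $5s_j$. Moreover, $\|D\|_\ell\le n^{1/\ell}\|D\|_{\rm op}\le2\|D\|_{\rm op}$. Hence

$$\mathbb E\|D_j\|_{(j)}^2\le9s_j\,\mathbb E\|D_j\|_{\rm op}^2\le144e_j\le288\,\mathbb E\|S_j\|_F^2.$$

The last step is Lemma 4.5 for $j<J$, and is immediate for $j=J$. □

### A.4 Proof of Lemma 4.7

Since $\langle G,S\rangle=\|S\|_F^2$, Young's inequality gives

$$\langle\nabla\mathcal L(X),S\rangle\ge\tfrac34\|S\|_F^2-\|G-\nabla\mathcal L(X)\|_F^2.$$

Substitute this into the smoothness bound

$$\mathcal L\big(X-\tfrac\gamma LS\big)\le\mathcal L(X)-\tfrac\gamma L\langle\nabla\mathcal L(X),S\rangle+\tfrac{\gamma^2}{2L}\|S\|_F^2,$$

and use $\gamma^2\le\gamma$. □

### A.5 Proof of Theorem 4.8

*Budget.* Level $j$ is drawn $Tp_j\le t_{s_j}/\lambda$ times in expectation, and $t_{s_j}$ is at most three times its largest term. There are at most $\ell$ levels. By (4), the expected number of unaffordable draws, the expected forward charge and the expected backward charge are at most

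$$3\ell/\lambda,\qquad108\ell^2F/\lambda,\qquad72\ell^2B/\lambda,$$

respectively. By Markov's inequality, step 1 aborts with probability less than $0.02$.

It now suffices to bound the expected error of the ideal process that never aborts by an expression of the form (5). The error is nonnegative, so Markov's inequality at ten times that expectation then proves the theorem.

*No iterations.* If $T=0$, then $t_1<\lambda$. Since $K_1=\|\cdot\|_F$,

$$\mathcal L(0)-\mathcal L^*\le\tfrac L2\|W^*\|_F^2\le L\|W^*-W^\circ\|_F^2+\lambda^2LK_1(W^\circ)^2/t_1^2,$$

as required. Assume from now on that $T\ge1$.

*Geometry.* The function $\frac12\|\cdot\|_\ell^2$ is $(\ell-1)$-smooth with respect to $\|\cdot\|_\ell$ (Ball et al., 1994). Thus $\frac12\|\cdot\|_{(j)}^2$ is $\ell$-smooth with respect to $\|\cdot\|_{(j)}$. It is also strongly convex.

By the duality of smoothness and strong convexity (Kakade et al., 2012), its conjugate $\frac12\|\cdot\|_{(j)*}^2$ is differentiable and $1/\ell$-strongly convex with respect to $\|\cdot\|_{(j)*}$. The Bregman divergence $\mathcal V(Z',Z)=\Psi(Z')-\Psi(Z)-\langle\nabla\Psi(Z),Z'-Z\rangle$ therefore satisfies, for every $j$,

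$$\mathcal V(Z',Z)\ge\frac{288L}{p_j^2\gamma_j}\|Z'-Z\|_{(j)*}^2.\tag{8}$$

In particular, $(\nabla\Psi)^{-1}$ is Lipschitz. Since $\|S_j(G)\|_F\le\|G\|_F$ and

$$\mathbb E\|\nabla\mathcal L(X;\xi)\|_F^2\le L^2\|X-W^*\|_F^2+\nu^2,$$

induction shows that all iterates have finite second moments. The bounds depend on the instance only through $\|W^*\|_F$.

*One iteration.* Put $a_i=i/2$ and $A_i=i(i+1)/4$. Then $A_i=A_{i-1}+a_i$, $a_i^2\le A_i$, and $A_iX_i=A_{i-1}Y_{i-1}+a_iZ_{i-1}$. Convexity gives

$$A_i\mathcal L(X_i)-A_{i-1}\mathcal L(Y_{i-1})-a_i\mathcal L(W^\circ)\le a_i\langle\nabla\mathcal L(X_i),Z_{i-1}-W^\circ\rangle.\tag{9}$$

Let $\mathcal V_i=\mathcal V(W^\circ,Z_i)$ and $j=j_i$. The update satisfies $\nabla\Psi(Z_i)=\nabla\Psi(Z_{i-1})-a_i\hat G_i$, where $\hat G_i=D_j/p_j$. The three-point identity, (8) and Young's inequality yield

$$\begin{aligned}a_i\langle\hat G_i,Z_{i-1}-W^\circ\rangle&=\mathcal V_{i-1}-\mathcal V_i+a_i\langle\hat G_i,Z_{i-1}-Z_i\rangle-\mathcal V(Z_i,Z_{i-1})\\&\le\mathcal V_{i-1}-\mathcal V_i+\frac{a_i^2\gamma_j}{1152L}\|D_j\|_{(j)}^2.\end{aligned}\tag{10}$$

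Let $\mathbb E_i$ denote expectation given the first $i-1$ iterations. Apply Lemma 4.6 conditionally on $\xi_i$. It gives $\mathbb E_i\hat G_i=\nabla\mathcal L(X_i)$. It also bounds the expectation of the last term in (10) by

$$A_i\,\mathbb E_i\Big[\frac{\gamma_j}{4L}\|S_j\|_F^2\Big]\le A_i\big(\mathcal L(X_i)-\mathbb E_i\mathcal L(Y_i)\big)+\frac{A_i\bar\gamma\nu^2}L,$$

where $\bar\gamma=\sum_jp_j\gamma_j$ and we used Lemma 4.7. Combining this with (9) gives

$$\mathbb E_i\big[A_i\mathcal L(Y_i)+\mathcal V_i\big]\le A_{i-1}\mathcal L(Y_{i-1})+\mathcal V_{i-1}+a_i\mathcal L(W^\circ)+A_i\bar\gamma\nu^2/L.$$

*Summation.* Since $\mathcal V_0=\Psi(W^\circ)$ and $A_i\le A_T$,

$$\mathbb E\mathcal L(Y_T)-\mathcal L(W^\circ)\le\Psi(W^\circ)/A_T+T\bar\gamma\nu^2/L.$$

We have $T\bar\gamma\le\sum_jt_{s_j}\gamma_j/\lambda\le\theta$ and $A_T\ge\Lambda^2/(8\lambda^2)$. The inequality

$$\langle D,W'+W''\rangle\le\|D\|_{\rm op}\|W'\|_*+\|D\|_F\|W''\|_F$$

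shows that $\|W\|_{(j)*}\le K_{s_j}(W)$. Therefore

$$\frac{\Psi(W^\circ)}{A_T}\le C\ell^5L\sum_j\frac{K_{s_j}(W^\circ)^2}{t_{s_j}^2\gamma_j}\le C\ell^6L\max_sK_s(W^\circ)^2\Big(\frac1{t_s^2}+\frac1{\theta t_s}\Big).$$

Finally, $\mathcal L(W^\circ)-\mathcal L^*\le\frac L2\|W^\circ-W^*\|_F^2$. Take the infimum over $W^\circ$. □

### A.6 Proof of Lemma 4.9

By smoothness, the error in (3) is at most $Lh\|v\|^2/2$.

We first show that sketches are stable. Let $G_u\to G$ and $h_u\to0$. Compute the sketch of $G_u$ with a common $\Omega$ and with any product errors obeying this bound. We claim that the result tends to $S_j(G)$ almost surely.

The claim is immediate for $j=J$. For $j<J$, the computed matrices $\Upsilon_u$ converge to $\Upsilon=(GG^\top)^\ell G\Omega$. Let $P_u$ project onto the range of $\Upsilon_u$. The computed sketch is $P_uG+o(1)$, and there are two cases.

- If $\operatorname{rank}G\ge2s_j+1$, then $\Upsilon$ almost surely has full column rank. Hence $P_u\to P$.
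- Otherwise, $\Upsilon$ and $G$ almost surely have the same range. Since $(I-P_u)\Upsilon=(I-P_u)(\Upsilon-\Upsilon_u)\to0$, we get $P_uG\to G=S_j(G)$.

This proves the claim. It implies a uniform version: as $h\to0$ and $\|G'-G\|_F\to0$, the computed sketch of $G'$ minus $S_j(G)$ tends to zero in probability, uniformly over bounded sets of $G$. Indeed, a violating sequence would have a subsequence along which $G$ converges. By the claim, both sketches would then have the same limit.

Now couple the exact and finite-difference runs through the same levels, minibatches and Gaussian matrices. They abort together. By A.5, the exact iterates and minibatch gradients are bounded in probability, uniformly over the class. The minibatch gradients and $(\nabla\Psi)^{-1}$ are uniformly Lipschitz.

Induction over the $T$ iterations shows that the difference between the runs tends to zero in probability, uniformly over the class. The losses are uniformly Lipschitz on bounded sets, so the same holds for the final losses. □

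## B MINIMAX ANALYSIS

### B.1 Proof of Lemma 4.11

Two values of a quadratic determine any directional derivative exactly. The gradient of $f_{Q,O}$ is supported on $s$ columns. A backward pass is therefore determined by one value and at most $\min\{mr+rs,ms\}\le2m\min\{r,s\}$ directional derivatives.

One run, including an evaluation of its output, can thus be simulated with at most

$$F+B(1+4m\min\{r,s\})+1\le5dt_s$$

values of $Q$. Make two independent runs and return the best visited point, mapped to $\mathbb R^d$. This finds an $\varepsilon$-minimizer of $Q$ with probability at least $3/4$.

If $\varepsilon>L'\rho^2/32$, there is nothing to prove. Otherwise, Fact 4.10 gives $40960\,t_s\ge\min\{d,\sqrt{L'\rho^2/\varepsilon}\}$. Since $40960\,t_s<d$, the claim follows. □

### B.2 Proof of Lemma 4.12

Assume $\nu>0$, and put

$$d=ms,\qquad v=\tfrac1{40}\min\{L\rho_s,\nu/\sqrt{t_s}\},\qquad\mu=40v/\rho_s\le L.$$

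Let $\Gamma$ and the minibatches $\xi$ be independent matrices supported on the first $s$ columns. Their entries there are independent centered Gaussians, of variance $v^2/d$ for $\Gamma$ and $\nu^2/d$ for $\xi$. Set

$$\mathcal L(W;\xi)=\tfrac\mu2\|W\|_F^2-\langle\Gamma+\xi,W\rangle.$$

Assumptions 4.1 and 4.2 hold, and $W^*=\Gamma/\mu$. A standard $m\times s$ Gaussian matrix has expected operator norm at most $2\sqrt m$. By (6), $\mathbb E\mathcal N(W^*)\le2\phi_sv/(\mu\sqrt s)=R/20$. Hence Assumption 4.3 holds with probability at least $0.95$.

The passes reveal at most $F+B(1+2m\min\{r,s\})\le3dt_s$ linear functionals of the matrices $\Gamma+\xi$. Orthonormalize them within each minibatch and discard redundant ones. Each answer is then $\langle z_u,\Gamma\rangle$ plus fresh $N(0,\nu^2/d)$ noise, where the unit vector $z_u\in\mathbb R^d$ is determined by the past.

Given the transcript and the algorithm's randomness, $\Gamma$ is therefore Gaussian with precision matrix

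$$\frac d{v^2}I+\frac d{\nu^2}\sum_uz_uz_u^\top.$$

The second term has trace at most $3d^2t_s/\nu^2\le d^2/(2v^2)$. So the posterior variance is at least $v^2/(2d)$ in at least $d'=\lceil d/2\rceil$ eigendirections.

A centered Gaussian gives a ball the most mass when the ball is centered at the origin. Thus, for any output $\hat W$,

$$\Pr\big(\|\Gamma-\mu\hat W\|_F^2\le cv^2\big)\le\Pr\big(\chi^2_{d'}\le4cd'\big)\le(4ec)^{d'/2}\le\tfrac12$$

for a small absolute $c$. The error equals $\|\Gamma-\mu\hat W\|_F^2/(2\mu)$. Since $0.95\cdot\frac23>\frac12$, no algorithm can guarantee error $cv^2/(2\mu)=cv\rho_s/80$ on the class. □

### B.3 Proof of Theorem 4.13

*Upper bound.* Let $I=\{i:\nu\rho_i/\sqrt{t_i}\le\Phi\}$. For $i\notin I$, definition (2) forces $L\rho_i^2\le\Phi$. Let $W^\circ$ consist of the terms of the singular value decomposition of $W^*$ with indices in $I$. By (7),

$$L\|W^*-W^\circ\|_F^2\le\sum_{i\notin I}L\rho_i^2/i\le\ell\Phi.$$

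Splitting the retained terms at index $s$ gives

$$K_s(W^\circ)\le\sum_{i\in I,\,i\le s}\frac{\rho_i}{\sqrt{is}}+\Big(\sum_{i\in I,\,i>s}\frac{\rho_i^2}i\Big)^{1/2}.\tag{11}$$

We bound (11) in two ways, using (7) each time.

First, $\rho_i\le t_i\sqrt{\Phi/L}$ for every $i$. For $i\le s$ we have $\rho_i/\sqrt{is}\le\rho_s/i$, and for $i>s$ we have $t_i\le t_s$. Hence

$$K_s(W^\circ)\le2\ell\,t_s\sqrt{\Phi/L}.$$

Second, if $\nu>0$, then $\rho_i\le\Phi\sqrt{t_i}/\nu$ for $i\in I$. For $i\le s$ we have $\sqrt{t_i/(is)}\le\sqrt{t_s}/i$, and for $i>s$ again $t_i\le t_s$. Hence

$$K_s(W^\circ)\le2\ell\,\Phi\sqrt{t_s}/\nu.$$

Choose $\theta=L\Phi/\nu^2$, or $\theta=\infty$ if $\nu=0$. Then (5) is at most $C\ell^8\Phi$. Lemma 4.9 with $\delta=\Phi$ gives the same bound using actual forward passes, with probability at least $0.83$.

*Lower bound.* By Lemma 4.12, it remains to prove $\varepsilon^*\ge cL\rho_s^2/t_s^2$ for every $s$.

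Suppose first that $t_s\le10^{-5}ms$. Let $x^*$ minimize $Q$, with $\|x^*\|\le\rho$. Then $f_{Q,O}$ has a minimizer $H$ supported on the first $s$ columns, with $w_s(H)=Ox^*$.

The direction of $H$ is distributed as that of a standard $m\times s$ Gaussian matrix. Such a matrix has independent length and direction, expected operator norm at most $2\sqrt m$, and expected Frobenius norm at least $\sqrt{2ms/\pi}$. Therefore $\mathbb E\|H\|_{\rm op}\le3\rho/\sqrt s$, and

$$\Pr\big(\|H\|_{\rm op}\le60\rho/\sqrt s\big)\ge0.95.\tag{12}$$

Take $L'=L$ and $\rho=\rho_s/60$. On this event, (6) gives $\mathcal N(H)\le R$. Any algorithm for our class thus succeeds on $f_{Q,O}$ with probability greater than $1/2$, and Lemma 4.11 gives the bound.

To treat every $s$, take $c_0=10^{-6}$ and $M=F/m$. If $M/s\le B+1$, then $t_s\le2(B+1)\le10^{-5}ms$, and we are done.

Otherwise let $s'=\min\{n,\lfloor M/(B+1)\rfloor\}\ge s$. Then $t_{s'}\le2M/s'$. This is at most $4(B+1)$ if $s'<n$, and at most $2c_0mn$ if $s'=n$. In both cases $t_{s'}\le10^{-5}ms'$, so the bound holds at $s'$. By (7),

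$$\frac{\rho_{s'}}{t_{s'}}\ge\frac{\rho_s\sqrt{ss'}}{2M}\ge\frac{\rho_s}{2t_s}.$$

The bound at $s$ follows. □

### B.4 Proof of Theorem 4.14

In case 1, the minimizer $H$ has rank at most $k$. Apply Lemma 4.11 with $L'=L$ and $\rho=R$.

In case 2, set

$$L'=L/2,\qquad\rho=\tfrac R8\sqrt{k/s},\qquad\varepsilon=10^{-11}L\rho^2/t_s^2.$$

For small $c$, the hypothesis implies $t_s\le10^{-5}ms$. Suppose an algorithm achieves error $\varepsilon$ on the rank-$k$ class. We show that it visits an $\varepsilon$-minimizer of $f=f_{Q,O}$ with probability at least $1/2$, contradicting Lemma 4.11.

We compare $f$ with a loss $\tilde f$ that has a hidden low-rank minimizer. We write the argument for $\min f=0$; in general, add the same constant to both losses.

*Planting.* Let $\Omega\in\mathbb R^{n\times k}$ have independent standard Gaussian entries in its first $s$ rows and zeros elsewhere. Put $\tilde W=H\Omega\Omega^\top/k$. This matrix has rank at most $k$, and

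$$\mathbb E_\Omega\|\tilde W\|_F^2=\frac{s+k+1}k\|H\|_F^2\le\frac{3R^2}{64}.$$

Thus $\|\tilde W\|_F\le R$ with probability at least $0.95$. Define $\tilde f$ through its convex conjugate:

$$\tilde f^\star(G)=\max\Big\{f^\star(G),\ \frac{\|G\|_F^2}{2L}+\langle G,\tilde W\rangle\Big\}.$$

The right side is proper, closed and $1/L$-strongly convex, so $\tilde f$ is convex and $L$-smooth. Both entries of the maximum vanish at $G=0$. Hence $\tilde W\in\partial\tilde f^\star(0)$, which means that $\tilde W$ minimizes $\tilde f$, with value zero.

*Agreement.* Fix $X$ and let $G=\nabla f(X)$. Since $f$ is an $L/2$-smooth convex quadratic with minimum zero at $H$,

$$f^\star(G)=\langle G,H\rangle+f(X),\qquad\|G\|_F^2\le Lf(X).$$

The first entry of the maximum is therefore active whenever

$$\langle G,\tilde W-H\rangle\le f(X)/2.\tag{13}$$

In that case $X\in\partial f^\star(G)\subseteq\partial\tilde f^\star(G)$. It follows that $\nabla\tilde f(X)=G$ and $\tilde f(X)=f(X)$.

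*Coupling.* Condition on $O$ satisfying the event in (12), and on the run of the algorithm on $f$. This run is independent of $\Omega$ and visits at most $F+B+1$ points.

At each of them, the left side of (13) is an average of $k$ independent centered Gaussian quadratic forms. Their common matrix has Frobenius norm at most $\|H\|_{\rm op}\|G\|_F$. By the Hanson–Wright inequality, for $u\ge1$ this average exceeds $Cu\|H\|_{\rm op}\|G\|_F/\sqrt k$ with probability at most $2e^{-u}$. A union bound shows that, with probability at least $0.95$, every visited point satisfies

$$\langle G,\tilde W-H\rangle\le C\log(F+B+2)\,\rho\sqrt{\frac{Lf(X)}{ks}}\le\tfrac12\sqrt{\varepsilon f(X)}.$$

The last step uses the hypothesis of case 2, with $c$ small enough. So (13) holds at every visited point with $f(X)>\varepsilon$.

Outside the three exceptional events, suppose the run on $f$ visits no $\varepsilon$-minimizer. Then the run on $\tilde f$ with the same randomness is identical, and it fails on a member of the rank-$k$ class. The probability of visiting no $\varepsilon$-minimizer of $f$ is thus at most $1/3+3(0.05)<1/2$, as required. □

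### B.5 Proofs of Corollaries 5.1 and 5.2

For Corollary 5.1, we have $\rho_s^2=R^2\min\{1,k/s\}$. By (7), both $\rho_s^2$ and $\rho_s^2/t_s$ are maximized at $s=k$, where $t_k=1+M/k+B$. This gives the noise term. The other term is $LR^2$ times

$$\max_{k\le s\le n}\frac{ks}{(s+M+B\min\{r,s\})^2}.$$

For $s\ge r$, the fraction is at most $k/(M+rB)$. This order is attained at $s=\lceil M+rB\rceil$.

For $k\le s\le r$, the fraction is at most $k/(B(M+kB))$. If $M\le rB$, this order is attained at $s=\max\{k,\lceil M/B\rceil\}$. If $M>rB$, this bound is at most $2k/(M+rB)$ and is absorbed by the previous one. This proves Corollary 5.1.

In Corollary 5.2, the first statement is case 1 of Theorem 4.14 with $k=1$ and $t_1=b+1$. The second is case 2 with $k=1$, $s=b^2$ and $t_s=2$. The third follows from Theorem 4.13 and Corollary 5.1 with $k=1$, $B=b$ and $M=r=b^2$. □
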